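\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\qav}{q_{\mathrm{av}}}
\newcommand{\eps}{\epsilon}

\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{definition}{\textbf{Definition}}

\allowdisplaybreaks
\begin{document}

\title{A Quadratic Law for the Value of Forecasts in\\ Smooth Time-Varying Matching with Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much queueing can be saved by knowing the statistics of a matching system to accuracy $\delta$. For i.i.d.\ states and a polyhedral dual function, Huang's $\mathtt{DRAM}$ algorithm is $O(\eps)$-optimal with a backlog of about $\delta/\eps$. We determine the best possible dependence on $\delta$ for systems with additive payoffs and a smooth, nondegenerate dual function, when the state distribution changes over time without reacting to the system. In each slot the operator receives a forecast of the current distribution with error at most $\delta$. The forecasts stay within a small distance $R\geq\delta$ of a nominal distribution, and the goal is to earn the time average of the per-slot optimal values to within $\eps$. We prove that the optimal worst-case backlog has order
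\[
\eps^{-1/2}+R\min\{\delta^2/\eps^2,\,1/\eps\},
\]
up to a factor $\sqrt{\log(1/\eps)}$ in the first term only. The lower bound holds for all causal policies. For $R=\delta$, it shows that the term $\delta/\eps$ cannot be improved in this model. For fixed $R$, the linear law fails: forecasts with error $\eps^{1/2}$ save at most a constant factor, and error about $\eps^{3/4}$ is needed to match exact knowledge. For a single queue, mean-square errors and $R\to0$, we also find the exact leading constant of the optimal buffer size in the quadratic regime.
\end{abstract}

\section{Introduction}\label{section:intro}
Energy harvesting links, crowdsourcing platforms and inventory systems all match tasks with resources that wait in queues. Waiting lets the operator choose a good moment for each match, but it causes delay. Statistical information should reduce this delay, and a designer needs to know by how much.

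Huang \cite{huang15} formulated this question as the \emph{value-of-information} in matching with queues. His algorithm $\mathtt{DRAM}$ receives an estimate of the state distribution with error $\delta$ and converts it into a Lagrange multiplier. With known rewards, i.i.d.\ states and a polyhedral dual function, it is $O(\eps)$-optimal with backlog $O(1+\delta/\eps)$, up to logarithmic factors. Plain queue-based control \cite{neelybook} has backlog $O(1/\eps)$, so this suggests that backlog is linear in the estimation error. The same paper proposes refreshing the estimate over time. It proves no lower bound on backlog.

A lower bound has to deal with continued learning. If the states are i.i.d., a policy can keep sampling until its initial error no longer matters. Indeed, for strictly convex costs, the algorithms of \cite{neely07} and \cite{chen17} come within logarithmic factors of the known-statistics optimum without prior information. Errors persist when the distribution moves. We therefore let the distribution change from slot to slot and give the operator a forecast of it in each slot. This separates two quantities that coincide for a one-time estimate: the \emph{error} $\delta$ of the information and the \emph{range} $R$ over which the distribution can move.

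We work with additive payoffs, a smooth and nondegenerate dual function (Assumption \ref{assumption:smooth}), small $R$, and environments that do not react to the system. Our contributions are the following.
\begin{enumerate}
\item We show that every causal $\eps$-optimal policy has worst-case average backlog $\Omega(\eps^{-1/2}+I)$, where $I=R\min\{\delta^2,\eps\}/\eps^2$. This holds for every system that satisfies the assumption, with any number of queues.

\item We attain buffer size $O(\sqrt{\log(1/\eps)/\eps}+I)$. For $\delta$ below the order of $\sqrt\eps$ we use a new memoryless algorithm, $\mathtt{TRAM}$, whose target queue level moves against the forecast multiplier.

\item We deduce that the term $\delta/\eps$ is optimal for a one-time estimate when the distribution may move inside the error ball. For refreshed forecasts with a fixed range, the optimal backlog is instead of order $\delta^2/\eps^2$ between $\delta\approx\eps^{3/4}$ and $\delta=\eps^{1/2}$. At $\delta=\eps^{1/2}$ it is $\Theta(1/\eps)$, whereas a linear law would give $\eps^{-1/2}$.

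\item For one queue, mean-square errors and $R\to0$, we obtain the exact leading constant of the optimal buffer size in the quadratic regime.
\end{enumerate}

The work closest to ours, besides \cite{huang15} and its precursor \cite{hlh14}, is that of Huang, Chen and Liu \cite{plc}. They introduce per-slot distribution forecasts with bounded error. They prove a backlog upper bound with a term linear in the error, for polyhedral systems whose distribution stays constant over long intervals. The term $\eps^{-1/2}$ is the square-root law of Berry and Gallager \cite{berry}; see \cite{qu26} for a recent tight version in a stationary queue. Liang and Modiano \cite{liang} prove finite-horizon lower bounds for adversarial networks without forecasts. Spencer, Sudan and Xu \cite{spencer} study advance knowledge of the realized arrivals. We know of no earlier lower bound that relates backlog to the accuracy of distribution forecasts.

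Several ideas in our proofs come from elsewhere. The hard environment is modeled on adverse selection in market making \cite{kyle}, and we analyze it with a dual penalty in the spirit of \cite{brown}. Moving gradually toward a changing target is familiar from portfolio control \cite{garleanu}. Offsetting the queues by a multiplier is due to Huang and Neely \cite{hn11}.

Section \ref{section:example} gives an example and Section \ref{section:model} the model. Section \ref{section:algorithm} describes the algorithms, Section \ref{section:analysis} states the results, and Section \ref{section:conclusion} concludes. The proofs are in the appendices.

\section{A Motivating Example}\label{section:example}
\textbf{Energy harvesting:} A transmitter always has data (tasks) to send. In slot $t$, one unit of energy (resource) arrives with probability $\lambda_t$ and may be stored in a battery. Spending $u\in[0,1]$ units earns $\log(1+u)$. If $\lambda_t$ were a constant $\lambda$, the optimal long-run reward would be $\log(1+\lambda)$. Suppose instead that $\lambda_t$ varies in a small fixed interval around $1/2$, and that a weather service reports it to within $\delta$. How large must the battery be if the transmitter is to earn the time average of $\log(1+\lambda_t)$ to within $\eps$?

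Since the reward is smooth, one might expect an error of $\delta$ to cost about $\delta^2$ per slot, so that $\delta\approx\sqrt\eps$ would be as good as exact information. This overlooks the stored energy. The forecast may be too low just before energy becomes plentiful, and too high just before it becomes scarce. The battery then tends to be full when its contents lose value and empty when they gain value. This loss is of first order in $\delta$.

\section{System Model}\label{section:model}
\subsection{Queues and Actions}
There are $d$ task and resource queues, with backlog vector $q(t)\in\R^d_+$ in slot $t=0,1,\dots$. The operator observes a state $z(t)$ from a finite set $\mathcal Z$, which describes the arrivals and the system condition. It then makes its admission and matching decisions. We identify an action with the pair $(f,x)$, where $f$ is the mean reward minus the cost and $x$ is the net change of the queues. Thus
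\[
q(t+1)=q(t)+x(t).
\]
In state $z$ the actions form a compact set $\mathcal A_z$, on which $|f|\le G$ and $\|x\|\leq G$ for a constant $G\geq1$. Here $\|\cdot\|$ is the Euclidean norm.

The \emph{no-underflow} constraint makes an action available only if the queues hold what it consumes. We use three properties of it. Available actions keep $q(t)$ nonnegative. The idle action $(0,0)$, which admits and matches nothing, is always available. Every action is available when all queues hold at least $G$. As we study long-run averages, we let the policy choose a fixed initial vector $q(0)$.

\subsection{The Dual Function}
For $\alpha\in\R^d$ and a distribution $\pi$ on $\mathcal Z$, define
\[
g_z(\alpha)=\max_{(f,x)\in\mathcal A_z}(f+\alpha\cdot x),\qquad g_\pi=\sum_z\pi_zg_z,\qquad f^*(\pi)=\inf_\alpha g_\pi(\alpha).
\]
By duality, $f^*(\pi)$ is the best mean payoff under $\pi$ of a randomized rule that depends only on the state and has zero mean queue increment. A minimizing $\alpha$ gives the marginal values of the stored items.

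\subsection{Forecasts}
Fix a nominal distribution $\pi^\circ$ with full support. We measure errors by
\[
\chi(\pi\|\pi')=\Big(\sum_z(\pi_z-\pi'_z)^2/\pi'_z\Big)^{1/2},
\]
and write $\cN_R=\{\pi:\chi(\pi\|\pi^\circ)\leq R\}$. Near $\pi^\circ$, this measure is within constant factors of the maximum error used in \cite{huang15}.

\begin{definition}
An \emph{environment} is a possibly random sequence $(\pi_t,\hat\pi_t)_{t\geq0}$ of true distributions and forecasts. Given this sequence, the states $z(t)$ are independent with laws $\pi_t$. Let $\chi_t=\chi(\pi_t\|\hat\pi_t)$.
\begin{itemize}
\item The class $\cE_\infty(R,\delta)$ requires $\hat\pi_t\in\cN_R$ and $\chi_t\leq\delta$ for all $t$.
\item For a given $\eps$, the class $\cE_2(R,\delta)$ requires $\hat\pi_t\in\cN_R$, $\chi_t\leq\sqrt\eps$ and $\E\chi_t^2\leq\delta^2$ for all $t$. $\Diamond$
\end{itemize}
\end{definition}

A policy knows the system and $\pi^\circ,R,\delta,\eps$. Its action in slot $t$ may depend on all states and forecasts up to slot $t$ and on an independent random seed. In particular, it may run any learning algorithm on the past states. A policy with \emph{lookahead} $w$ also sees $\hat\pi_{t+1},\dots,\hat\pi_{t+w}$. Unless stated otherwise, $w=0$.

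\subsection{Objective}
The loss and the average backlog of a policy in an environment are
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E[f^*(\pi_t)-f(t)]
\qquad\text{and}\qquad
\qav=\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_i\E q_i(t).
\]
A policy is \emph{$\eps$-optimal} for a class if its loss is at most $\eps$ in every environment of the class. It has \emph{buffer size} $B$ if it keeps every $q_i(t)\leq B$ in all of them.

Among $\eps$-optimal policies for $\cE_\infty(R,\delta)$, let $Q^*$ be the infimum of the worst-case $\qav$, and let $B^*$ be the infimum of the buffer size. Clearly $Q^*\leq dB^*$. Define $B_2^*$ in the same way as $B^*$, using $\cE_2(R,\delta)$.

\subsection{Discussion of the Model}
The payoff corresponds to a linear utility and known rewards in \cite{huang15}, which isolates the information about system dynamics. We allow compact action sets and will assume a smooth dual function. The theorems on $\mathtt{DRAM}$ in \cite{huang15} concern i.i.d.\ states and a polyhedral dual function, so our results do not contradict them. Our results show how far the linear dependence on $\delta$ extends to smooth systems in which errors persist.

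\section{Matching with Forecasts}\label{section:algorithm}
For $0<k\leq1/e$, let $\ell(k)=8G\sqrt{\log(1/k)/k}$. Both algorithms below have a radius $\bar r$. They work with the centered backlog $y(t)=q(t)-(\bar r+G)\mathbf 1$ and start from $y(0)=0$. Let $\alpha(\pi)$ denote the minimizer of $g_\pi$, and let $\alpha^\circ=\alpha(\pi^\circ)$. Section \ref{section:prelim} shows that the minimizers we use exist.

\subsection{With Refreshed Forecasts}
The first algorithm has a feedback gain $k$, a slope $b$, and radius $\bar r=r+\ell(k)$ for a parameter $r\geq0$.

\underline{\textbf{\textsf{Target-tracking Reward optimAl Matching ($\mathtt{TRAM}$):}}} In slot $t$, do the following.
\begin{enumerate}
\item (\textbf{Target}) Compute $p_t=\alpha(\hat\pi_t)-\alpha^\circ$ and the desired drift $v(t)=-k\,(y(t)+b\,p_t)$.
\item (\textbf{Multiplier}) Let $\beta(t)$ minimize $g_{\hat\pi_t}(\beta)-v(t)\cdot\beta$.
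\item (\textbf{Matching}) Let $(\tilde f(t),\tilde x(t))$ maximize $f+\beta(t)\cdot x$ over $\mathcal A_{z(t)}$.
\item (\textbf{Guard}) Take this action if $\|y(t)+\tilde x(t)\|\leq\bar r$. Otherwise idle. $\Diamond$
\end{enumerate}
The guard keeps every queue in $[G,2\bar r+G]$, so underflow never occurs.

The target level $-bp_t$ is what distinguishes $\mathtt{TRAM}$ from $\mathtt{DRAM}$. It makes the system store more of an item when its value is low, so movements of the multiplier produce a gain. This gain offsets the first-order loss described in Section \ref{section:example}. We will bound what remains of that loss by a term of order $\delta^2/(kb)$, while reacting to noise costs order $k$. Hence we take $k\approx\eps$ and $b\approx\delta^2/\eps^2$, and the target moves over a distance of order $bR$.

\subsection{With a One-Time Estimate}
The \emph{offset rule} ignores the forecasts. It sets $\beta(t)=\alpha^\circ-ky(t)$ and then performs Steps 3 and 4. Apart from the guard, this is the control step used in \cite{hn11} and in $\mathtt{DRAM}$.

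The following lemma shows that the guard is rarely needed in either algorithm. We write $\cF_t$ for the history before $z(t)$ is drawn, together with the whole environment.

\begin{lemma}\label{lemma:guard}
Let $0<k\leq1/e$, $r\geq0$ and $\bar r=r+\ell(k)$. Suppose that, for all $t$,
\begin{equation}
y(t)\cdot\E[\tilde x(t)\mid\cF_t]\leq-k\|y(t)\|\,(\|y(t)\|-r).\label{eq:inward}
\end{equation}
Then, conditionally on the environment, $\Pr\{\|y(t)\|>\bar r-G\}\leq8k^3$ for all $t$. $\Diamond$
\end{lemma}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\section{Performance Analysis}\label{section:analysis}
\subsection{Preliminaries}\label{section:prelim}
We make one assumption throughout.
\begin{assumption}\label{assumption:smooth}
The function $g_{\pi^\circ}$ has a minimizer $\alpha^\circ$ near which every $g_z$ is three times continuously differentiable. The Hessian $H=\nabla^2g_{\pi^\circ}(\alpha^\circ)$ is positive definite, and the vectors $\xi_z=\nabla g_z(\alpha^\circ)$ are not all zero. $\Diamond$
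\end{assumption}

Wherever $g_z$ is differentiable, a maximizer of $f+\beta\cdot x$ has $x=\nabla g_z(\beta)$. The last condition therefore says that the optimal rule for $\pi^\circ$ uses the queues. Note that $\sum_z\pi^\circ_z\xi_z=0$. We fix a coordinate $i$ for which
\[
\sigma^2=\sum_z\pi^\circ_z\,\xi_{z,i}^2>0.
\]
By the implicit function theorem, for $\pi$ near $\pi^\circ$ and small $v$, the equation $\nabla g_\pi(\beta)=v$ has a solution $\beta(\pi,v)$ near $\alpha^\circ$ that is $C^2$ in $(\pi,v)$. By convexity it is the unique minimizer of $g_\pi(\beta)-v\cdot\beta$. In particular $\alpha(\pi)=\beta(\pi,0)$, and
\begin{equation}
\alpha(\pi)-\alpha^\circ=-H^{-1}\sum_z(\pi_z-\pi_z^\circ)\xi_z+O(\chi(\pi\|\pi^\circ)^2).\label{eq:ift}
\end{equation}

In the example of Section \ref{section:example}, $d=1$, the state $z\in\{0,1\}$ is the energy arrival, and $g_z(\alpha)=\alpha z+\alpha-1-\log\alpha$ on $(1/2,1)$. The assumption holds with $\alpha^\circ=2/3$, $H=9/4$ and $\sigma=1/2$.

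Below, $c$ and $C$ denote positive constants that depend only on the system and $\pi^\circ$ and may change from line to line. We write $\ell_\eps=\sqrt{\log(1/\eps)/\eps}$.

\subsection{The Optimal Backlog}
\begin{theorem}\label{theorem:order}
Under Assumption \ref{assumption:smooth}, there are $c,C,R_0,\eps_0>0$ such that, for $0<\eps\leq\eps_0$ and $0\leq\delta\leq R\leq R_0$,
\[
c\,(\eps^{-1/2}+I)\leq Q^*\leq dB^*\leq C\,(\ell_\eps+I),\qquad\text{where } I=\frac{R\min\{\delta^2,\eps\}}{\eps^2}.
\]
The lower bound also holds for policies with lookahead $w\leq c\min\{\delta^2,\eps\}/\eps^2$. $\Diamond$
\end{theorem}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

For fixed $R>0$, put $\delta_0=\eps^{3/4}\log^{1/4}(1/\eps)$. The theorem gives three regimes.
\begin{center}
\begin{tabular}{c|c}
Forecast error & Optimal backlog\\ \hline
$\delta\leq\delta_0$ & between $\Omega(\eps^{-1/2})$ and $O(\ell_\eps)$, as with exact forecasts\\
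$\delta_0\leq\delta\leq\eps^{1/2}$ & $\Theta(\delta^2/\eps^2)$\\
$\eps^{1/2}\leq\delta\leq R$ & $\Theta(1/\eps)$, as with no forecasts
\end{tabular}
\end{center}
The linear law of \cite{huang15} reappears when the range is no larger than the error.

\begin{corollary}\label{corollary:oneshot}
Under Assumption \ref{assumption:smooth}, let $\eps\leq\eps_0$ and $\delta\leq R_0$. Suppose the operator receives no forecasts and knows only that $\pi_t\in\cN_\delta$ for all $t$. Then the optimal worst-case average backlog of an $\eps$-optimal policy is $\Omega(\eps^{-1/2}+\delta/\eps)$ and $O(\ell_\eps+\delta/\eps)$. $\Diamond$
\end{corollary}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

The lower bounds also apply to sufficiently fine finite action sets. In the example, restrict $u$ to a grid of mesh $\Delta$. Randomized rounding shows that $f^*$ falls by $O(\Delta^2)$. An $\eps$-optimal policy for the grid system is then $(\eps+O(\Delta^2))$-optimal for the original one, so the lower bounds persist when $\Delta=o(\sqrt\eps)$.

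\subsection{The Exact Constant}
In the quadratic regime, $\mathtt{TRAM}$ is optimal to first order in the following local sense.
\begin{theorem}\label{theorem:sharp}
Let $d=1$ and let Assumption \ref{assumption:smooth} hold. Suppose that $\eps\to0$, $R\to0$, $\delta/\sqrt\eps\to0$ and $R\delta^2/(\eps^2\ell_\eps)\to\infty$. Then
\[
B_2^*=(1+o(1))\,\frac{\sigma^5}{2H^2}\cdot\frac{R\,\delta^2}{\eps^2}.\quad\Diamond
\]
\end{theorem}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}
The conditions hold, for instance, when $R=\eps^{0.1}$ and $\delta=\eps^{0.6}$. For the energy harvesting link, the constant is $1/324$.

\subsection{A Hard Environment}
The information term in both lower bounds comes from one construction. The forecast follows a slow random walk, folded so that it stays in $\cN_R$. The true distribution is slightly ahead of it, in the direction in which the walk will move during the next $\Theta(1/\eps)$ slots. The forecasts are unbiased, in the sense that $\E[\pi_t\mid\hat\pi_0,\dots,\hat\pi_t]=\hat\pi_t$. The lag is too small to detect in time, but it correlates the queue increments with later changes of the multiplier.

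\begin{lemma}\label{lemma:hard}
For each $\gamma\in(0,1)$ there are $L\geq1$ and $c_1>0$ with the following property. Suppose that
\[
\eps\leq c_1,\quad R\leq c_1,\quad \eta\leq c_1\sqrt\eps,\quad J\triangleq\frac{R\eta^2}{\eps^2}\geq\frac1{c_1\sqrt\eps},\quad w\leq\frac{c_1\eta^2}{\eps^2}.
\]
Then there is an environment with $\hat\pi_t\in\cN_R$, $\chi_t\leq2L\eta$ and $\E\chi_t^2\leq(1+\gamma)\eta^2$ in which every policy with lookahead $w$ and loss at most $\eps$ has $\qav\geq c_1J$. If $d=1$, its buffer size is at least $(1-\gamma)\sigma^5J/(2H^2)$. $\Diamond$
\end{lemma}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\section{Conclusion}\label{section:conclusion}
For smooth matching systems whose distribution moves in a small region, we have shown that forecast errors add a backlog of order $R\min\{\delta^2/\eps^2,1/\eps\}$. This confirms the term $\delta/\eps$ for a one-time estimate and replaces it by a quadratic law for refreshed forecasts. Our bounds leave a factor $\sqrt{\log(1/\eps)}$ in the term that does not involve $\delta$. We have not determined the exact constant for several queues or for uniformly bounded errors. Nor have we treated nonlinear utilities of the reward profile, or environments that react to the queues.

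\section*{Appendix A -- Proof of Lemma \ref{lemma:guard}}
We use the exponential drift method of \cite{hajek}.
\begin{IEEEproof}
Condition on the environment. Write $\ell=\ell(k)$ and $\lambda=k\ell/(8G^2)$. Then $\lambda^2G^2=k\log(1/k)\in[k,1]$ and $\lambda\ell/2=4\log(1/k)$. Put $\Delta=\|y(t)+\tilde x(t)\|-\|y(t)\|$, so that $|\Delta|\leq G$. The guard only cancels moves that increase the norm, so $\|y(t+1)\|\leq\|y(t)\|+\Delta$.

Suppose $\|y(t)\|\geq r+\ell/2$. From $\|y+x\|\leq\|y\|+y\cdot x/\|y\|+\|x\|^2/(2\|y\|)$ and (\ref{eq:inward}),
\[
\E[\Delta\mid\cF_t]\leq-k\ell/2+G^2/\ell\leq-k\ell/4=-2\lambda G^2.
\]
Since $e^u\leq1+u+u^2$ for $|u|\leq1$, this gives $\E[e^{\lambda\Delta}\mid\cF_t]\leq1-\lambda^2G^2\leq1-k$.

Let $\Phi_t=\exp(\lambda(\|y(t)\|-r-\ell/2))$. If $\|y(t)\|<r+\ell/2$, then $\Phi_{t+1}\leq e$. Combining the two cases, $\E\Phi_{t+1}\leq(1-k)\E\Phi_t+e$, and so $\E\Phi_t\leq e/k$. By Markov's inequality, the probability in the lemma is at most $(e/k)e^{\lambda G-\lambda\ell/2}\leq e^2k^3$.
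\end{IEEEproof}

\section*{Appendix B -- Performance of the Two Algorithms}
Fix a small $\nu>0$. Let $\bar\sigma$ and $\bar\kappa$ be the least constants such that, for all $\pi,\pi'\in\cN_\nu$ and $\|v\|\leq\nu$, with $\beta=\beta(\pi',v)$ and $\alpha=\alpha(\pi')$,
\begin{equation}
\sum_z\pi_z\|\nabla g_z(\beta)\|^2\leq\bar\sigma^2,\qquad
g_\pi(\alpha)-g_\pi(\beta)-(\alpha-\beta)\cdot\nabla g_\pi(\beta)\leq\bar\kappa\|v\|^2.\label{eq:local}
\end{equation}
Both are positive and finite by Taylor's theorem, because $\beta-\alpha$ is close to $H^{-1}v$, with a relative error that vanishes as $\nu\to0$. For $d=1$, the same expansion gives $\bar\sigma\to\sigma$ and $\bar\kappa\to1/(2H)$ as $\nu\to0$. Let $\bar p=\max_{\pi\in\cN_R}\|\alpha(\pi)-\alpha^\circ\|$. Constants in this appendix may depend on $\nu$.

\begin{lemma}\label{lemma:tram}
There are $c_0\in(0,1)$ and $C_0>0$ such that the following holds whenever $R\leq c_0$, $\eps\leq\delta\leq c_0\sqrt\eps$ and $\eps'\in[\eps/2,\eps]$. With the parameters
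\[
k=\frac{\eps'}{\bar\kappa\bar\sigma^2},\qquad b=\frac{\bar\kappa\bar\sigma^4\delta^2}{2\eps'^2},\qquad r=b\bar p+\frac{\bar\sigma\sqrt\eps}{k},
\]
$\mathtt{TRAM}$ has loss at most $(1+C_0\delta/\sqrt\eps)\eps'$ in every environment of $\cE_2(R,\delta)$. Its buffer size is at most $2b\bar p+C_0\ell_\eps$. $\Diamond$
\end{lemma}
\begin{IEEEproof}
The buffer bound follows from the value of $2\bar r+G$. Put $\omega=\delta/\sqrt\eps\in[\sqrt\eps,c_0]$, so that $k\leq C\omega^2$ and $kb\leq C\omega^2$. For small $c_0$ we have $\pi_t,\hat\pi_t\in\cN_\nu$ and $\|v(t)\|\leq k(\bar r+b\bar p)\leq\nu$, so (\ref{eq:local}) applies. Until the last step we condition on the environment. Then $p_t$ and $\chi_t$ are deterministic.

(\textbf{Drift}) We have $\tilde x(t)=\nabla g_{z(t)}(\beta(t))$ and $\nabla g_{\hat\pi_t}(\beta(t))=v(t)$. By the Cauchy--Schwarz inequality,
\[
\big\|\E[\tilde x(t)\mid\cF_t]-v(t)\big\|=\Big\|\sum_z(\pi_{t,z}-\hat\pi_{t,z})\nabla g_z(\beta(t))\Big\|\leq\bar\sigma\chi_t\leq\bar\sigma\sqrt\eps.
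\]
By the choice of $r$, this implies (\ref{eq:inward}). The guard can act only when $\|y(t)\|>\bar r-G$. By Lemma \ref{lemma:guard}, the error $e(t)=\E[x(t)\mid\cF_t]-v(t)$ therefore satisfies
\[
(\E\|e(t)\|^2)^{1/2}\leq\eta_t\triangleq\bar\sigma\chi_t+3Gk^{3/2}.
\]
We can now write
\begin{equation}
y(t+1)=(1-k)y(t)-kbp_t+e(t)+N(t),\label{eq:linear}
\end{equation}
where $\E[N(t)\mid\cF_t]=0$ and $\E\|N(t)\|^2\leq\E\|x(t)\|^2\leq\bar\sigma^2$.

(\textbf{Variance}) Let $m_t=\E y(t)$ and $V_t=\E\|y(t)-m_t\|^2$. From (\ref{eq:linear}) and $2\eta_t\sqrt{V_t}\leq\omega kV_t+\eta_t^2/(\omega k)$,
\begin{equation}
V_{t+1}\leq\big((1-k)\sqrt{V_t}+\eta_t\big)^2+\bar\sigma^2
\leq V_t-(2-k-\omega)kV_t+\Big(1+\frac1{\omega k}\Big)\eta_t^2+\bar\sigma^2.\label{eq:variance}
\end{equation}

(\textbf{Mean}) Let $u_t=m_t+bp_t$ and $\Delta_t=m_{t+1}-m_t$. By (\ref{eq:linear}), $\Delta_t=-ku_t+\E e(t)$. Hence
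\begin{equation}
bp_t\cdot\Delta_t+\tfrac12\big(\|m_{t+1}\|^2-\|m_t\|^2\big)
=u_t\cdot\Delta_t+\tfrac12\|\Delta_t\|^2
\leq-(1-k)k\|u_t\|^2+\eta_t\|u_t\|+\eta_t^2.\label{eq:mean}
\end{equation}

(\textbf{Loss}) Let $\hat\alpha_t=\alpha^\circ+p_t$. Since $f^*(\pi_t)\leq g_{\pi_t}(\hat\alpha_t)$,
\[
f^*(\pi_t)-\E f(t)\leq\E\big[g_{z(t)}(\hat\alpha_t)-f(t)-\hat\alpha_t\cdot x(t)\big]+\hat\alpha_t\cdot\Delta_t.
\]
Replacing the action in the bracket by the proposed one changes the expectation by at most $Ck^3$. For the proposed action, the bracket equals $g_z(\hat\alpha_t)-g_z(\beta(t))-(\hat\alpha_t-\beta(t))\cdot\nabla g_z(\beta(t))$ with $z=z(t)$. By (\ref{eq:local}), its mean is at most $\bar\kappa\E\|v(t)\|^2=\bar\kappa k^2(\|u_t\|^2+V_t)$.

Now apply (\ref{eq:mean}). The terms $\alpha^\circ\cdot\Delta_t$ and $\|m_{t+1}\|^2-\|m_t\|^2$ telescope, and $\|m_t\|\leq\bar r$. Apart from these terms, the loss in slot $t$ is at most
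\begin{equation}
\bar\kappa k^2V_t+Ck^3+\frac{\eta_t\|u_t\|-(1-k-\bar\kappa kb)k\|u_t\|^2+\eta_t^2}{b}
\leq\bar\kappa k^2V_t+Ck^3+(1+C\omega)\frac{\eta_t^2}{4kb},\label{eq:slotloss}
\end{equation}
where we maximized over $\|u_t\|$.

Finally, average over the environment and over time. Since $k^{3/2}\leq C\omega\delta$, we have $\E\eta_t^2\leq(1+C\omega)\bar\sigma^2\delta^2$, and so $(1+1/(\omega k))\E\eta_t^2\leq C\omega$. Summing (\ref{eq:variance}) shows that the average of $kV_t$ is at most $(1+C\omega)\bar\sigma^2/2$. By (\ref{eq:slotloss}), the loss is at most
\[
(1+C\omega)\Big(\frac{\bar\kappa\bar\sigma^2k}{2}+\frac{\bar\sigma^2\delta^2}{4kb}\Big)=(1+C\omega)\eps'.
\]
\end{IEEEproof}

The next lemma is a standard drift-plus-penalty bound.
\begin{lemma}\label{lemma:offset}
Let $\varrho$ and $\eps$ be sufficiently small, and suppose $\pi_t\in\cN_\varrho$ for all $t$. With suitable parameters, the offset rule has loss at most $\eps$ and buffer size at most $C(\varrho/\eps+\ell_\eps)$. $\Diamond$
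\end{lemma}
\begin{IEEEproof}
Let $\mu$ be half the smallest eigenvalue of $H$. Take $k=\eps/G^2$, $r=G\varrho/(\mu k)$ and $\bar r=r+\ell(\mu k)$. Then $k\bar r$ is small, so $\nabla^2g_{\pi_t}$ has all eigenvalues at least $\mu$ within distance $k\bar r$ of $\alpha^\circ$. Also $\|\nabla g_{\pi_t}(\alpha^\circ)\|\leq G\varrho$. Therefore
\[
y\cdot\nabla g_{\pi_t}(\alpha^\circ-ky)\leq G\varrho\|y\|-\mu k\|y\|^2\qquad\text{for }\|y\|\leq\bar r.
\]
This is (\ref{eq:inward}) with $\mu k$ in place of $k$, so the guard acts with probability at most $Ck^3$.

We have $f^*(\pi_t)\leq\E[g_{z(t)}(\beta(t))\mid\cF_t]$. Unless the guard acts, $g_{z(t)}(\beta(t))=f(t)+\beta(t)\cdot x(t)$. Hence the expected loss in slot $t$ is at most $\E[\beta(t)\cdot x(t)]+Ck^3$. Moreover,
\[
\beta(t)\cdot x(t)=\alpha^\circ\cdot x(t)-\tfrac k2\big(\|y(t+1)\|^2-\|y(t)\|^2\big)+\tfrac k2\|x(t)\|^2.
\]
The first two terms telescope, so the loss is at most $kG^2/2+Ck^3\leq\eps$.
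\end{IEEEproof}

\section*{Appendix C -- Proof of Lemma \ref{lemma:hard}}
We first record a fact used in both lower bounds. If $\qav<\infty$, then
\begin{equation}
\E\|q(T)\|=O(\sqrt T).\label{eq:boundary}
\end{equation}
Indeed, $\E\|q(t)\|$ changes by at most $G$ per slot, and its sum over $t\leq T$ is $O(T)$.

\begin{IEEEproof}[Proof of Lemma \ref{lemma:hard}]
We choose $L$ large and then $c_1$ small. In this proof, constants may depend on $L$, and $o(1)$ denotes a quantity that tends to zero as $c_1\to0$ for fixed $L$, uniformly in $t$, the policy and the other parameters. We write $\iota$ for any quantity that can be made arbitrarily small by choosing $L$ and then $c_1$. We may assume $\qav<\infty$.

(\textbf{A line of distributions}) Let $h_z=\pi^\circ_z\xi_{z,i}/\sigma$. Then $\sum_zh_z=0$ and $\chi(\pi^\circ+\theta h\|\pi^\circ)=|\theta|$. Define
\[
a(\theta)=\alpha(\pi^\circ+\theta h),\qquad\zeta(\theta)=\sum_zh_z\nabla g_z(a(\theta)).
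\]
The $i$th coordinate of $\zeta(0)$ is $\sigma$, and $a'(0)=-H^{-1}\zeta(0)$ by (\ref{eq:ift}). Hence the constants
\[
M=-a'(0)\cdot\zeta(0),\qquad A=\|a'(0)\|,\qquad K=\sum_z\pi_z^\circ\|\nabla^2g_z(\alpha^\circ)\|
\]
are positive, where matrices carry the operator norm. For $d=1$ they equal $\sigma^2/H$, $\sigma/H$ and $H$. Set
\[
\tau=\frac{M^2}{2KA^2\eps},\qquad n=\lceil L\tau\rceil,\qquad s=\frac{2\eps}{\eta M\sqrt{2\tau}}.
\]
Direct substitution gives
\begin{equation}
s\eta M\sqrt{2\tau}=2\eps,\qquad KA^2s^2\eta^2\tau^2=\eps,\qquad\frac{s^2}{R}=\frac{4KA^2\eps}{M^4J}.\label{eq:params}
\end{equation}
The hypotheses also give $w<n$, $s^2w=o(\eps)$ and $s^2n/R=O(1/J)=o(\sqrt\eps)$.

(\textbf{The environment}) Let $\kappa_1,\dots,\kappa_n>0$ be proportional to $e^{-j/\tau}$, $j=1,\dots,n$, with $\sum_j\kappa_j^2=1$. Put $T_j=\sum_{l>j}\kappa_l$, with $T_j=0$ for $j\geq n$. Summing geometric series, and noting that $\tau\to\infty$ as $c_1\to0$, we get
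\begin{equation}
T_0\geq(1-\iota)\sqrt{2\tau},\qquad\sum_{j\geq0}T_j^2\leq(1+\iota)\tau^2.\label{eq:tails}
\end{equation}
Take the triangle wave with period $4$, range $[-1,1]$ and slopes $\pm1$. Let $\Lambda$ be its convolution with a smooth probability density supported on $[-1/L,1/L]$. Then $|\Lambda|\leq1$ and $|\Lambda'|\leq1$. Over a period, $(\Lambda')^2$ has mean at least $1-1/L$ and $|\Lambda''|$ has mean at most $1$. Let $\phi(x)=L\tanh(x/L)$. Then $|\phi(x)|\leq\min\{|x|,L\}$ and $\max\{0,1-x^2/L^2\}\leq\phi'(x)\leq1$.

Let $S_0$ be uniform on $[0,4]$, and let $W_1,W_2,\dots$ be standard normal, all independent. Define
\begin{align*}
S_t&=S_0+\frac sR\sum_{j=1}^tW_j,& X_t&=\sum_{j=1}^n\kappa_jW_{t+j},\\
\theta_t&=R\Lambda(S_t),&\psi_t&=\eta\Lambda'(S_t)\phi(X_t),\\
\hat\pi_t&=\pi^\circ+\theta_th,&\pi_t&=\hat\pi_t+\psi_th.
\end{align*}
Each $S_t$ is uniform modulo $4$, and $X_t$ is standard normal and independent of $S_0,\dots,S_t$. We have $\hat\pi_t\in\cN_R$ and $\chi_t^2=(1+o(1))\psi_t^2$. This gives the stated bounds on the errors.

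(\textbf{A dual bound}) Let $\cG_t$ be generated by the seed of the policy, $S_0$, $W_1,\dots,W_{t+w}$ and $z(0),\dots,z(t)$. Then $q(t+1)$ is $\cG_t$-measurable. Put $P(S)=a(R\Lambda(S))$, and define
\[
\beta_t=\E[P(S_{t+n})\mid\cG_t],\qquad D_t=\beta_t-a(\theta_t)=\E[P(S_{t+n})-P(S_t)\mid\cG_t].
\]
We have
\begin{equation}
P''=R\,a'(R\Lambda)\,\Lambda''+R^2a''(R\Lambda)\,(\Lambda')^2,\label{eq:second}
\end{equation}
so $\|P''\|\leq CR$. With $U_t=W_{t+1}+\dots+W_{t+n}$, Taylor's theorem gives
\begin{equation}
P(S_{t+n})-P(S_t)=s\,a'(\theta_t)\Lambda'(S_t)U_t+\rho_t,\qquad(\E\|\rho_t\|^2)^{1/2}\leq Cs^2n/R=o(\sqrt\eps).\label{eq:taylor}
\end{equation}

The range of $P$ lies in a ball of radius $CR$ around $\alpha^\circ$, and hence so does $\beta_t$. Let $K_z$ be the maximum of $\|\nabla^2g_z\|$ on this ball, and let $\xi(t)=\nabla g_{z(t)}(a(\theta_t))$. Whatever action is taken,
\[
f(t)+\beta_t\cdot x(t)\leq g_{z(t)}(\beta_t)\leq g_{z(t)}(a(\theta_t))+D_t\cdot\xi(t)+\tfrac12K_{z(t)}\|D_t\|^2.
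\]
Since $g_{\pi_t}$ is minimized at $a(\theta_t+\psi_t)$, we also have $g_{\pi_t}(a(\theta_t))\leq f^*(\pi_t)+C\psi_t^2$, and $\E\psi_t^2\leq\eta^2=o(\eps)$. Write $\|Y\|_*^2=\E[K_{z(t)}\|Y\|^2]$. Taking expectations,
\begin{equation}
\E[f^*(\pi_t)-f(t)]\geq-\E[D_t\cdot\xi(t)]-\tfrac12\|D_t\|_*^2+\E[\beta_t\cdot x(t)]-o(\eps).\label{eq:three}
\end{equation}
The first term on the right is the loss caused by the lag. The second limits what the policy can recover by learning. The third is what it can recover by using its queues. We bound them in turn.

(\textbf{The first term}) The vector $\xi(t)$ is $\cG_t$-measurable. Its mean given $S_0$ and all the $W_j$ is $\psi_t\zeta(\theta_t)$, because $\nabla g_{\hat\pi_t}(a(\theta_t))=0$. By (\ref{eq:taylor}) and the independence of $(U_t,X_t)$ from $S_t$,
\begin{align*}
-\E[D_t\cdot\xi(t)]&=-\E\big[(P(S_{t+n})-P(S_t))\cdot\zeta(\theta_t)\,\psi_t\big]\\
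&\geq s\eta\,\E\big[-a'(\theta_t)\cdot\zeta(\theta_t)\,\Lambda'(S_t)^2\big]\,\E[U_t\phi(X_t)]-o(\eps).
\end{align*}
The first expectation in the last line is at least $(1-\iota)M$. By Gaussian integration by parts, the second equals $T_0\E\phi'(X_t)\geq(1-L^{-2})T_0$. With (\ref{eq:params}) and (\ref{eq:tails}), we obtain
\begin{equation}
-\E[D_t\cdot\xi(t)]\geq(2-\iota)\eps.\label{eq:first}
\end{equation}

(\textbf{The second term}) Conditioning on $\cG_t$ does not increase $\|\cdot\|_*$, since $K_{z(t)}$ is $\cG_t$-measurable. Let $U'_t=W_{t+w+1}+\dots+W_{t+n}$. By (\ref{eq:taylor}) and $s^2w=o(\eps)$,
\begin{equation}
\|D_t\|_*\leq(A+o(1))\,s\,\big\|\E[U'_t\mid\cG_t]\big\|_*+o(\sqrt\eps).\label{eq:D}
\end{equation}
Given $\cG_t$, the density of $(W_{t+w+1},\dots,W_{t+n})$ is proportional to the standard normal density times the likelihood $\mathcal L=\prod_{j\leq t}\pi_{j,z(j)}$. As a function of these variables, $\mathcal L$ is smooth, positive and bounded, with bounded gradient. Let $\partial$ be the sum of the partial derivatives in these variables. Integration by parts gives
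\[
\E[U'_t\mid\cG_t]=\E[\partial\log\mathcal L\mid\cG_t].
\]
Since $\partial X_{t-j}=T_{j+w}$, we have $\partial\log\mathcal L=\sum_{j=0}^tY_j$, where
\[
Y_j=\eta\,\Lambda'(S_{t-j})\,\phi'(X_{t-j})\,T_{j+w}\,\frac{h_{z(t-j)}}{\pi_{t-j,z(t-j)}}.
\]
Condition on $S_0$ and all the $W_j$. The $Y_j$ are then independent. They have mean zero because $\sum_zh_z=0$, and variance at most $(1+o(1))\eta^2T_j^2$. Those with $j\geq1$ are also independent of $K_{z(t)}$, whose mean is $K+o(1)$. By (\ref{eq:tails}),
\[
\Big\|\sum_{j\geq1}Y_j\Big\|_*^2\leq(1+\iota)K\eta^2\tau^2,\qquad\text{while}\qquad\|Y_0\|_*\leq C\eta\sqrt n=o(\eta\tau).
\]
Substituting into (\ref{eq:D}) and using (\ref{eq:params}),
\begin{equation}
\|D_t\|_*^2\leq(1+\iota)\eps.\label{eq:secondterm}
\end{equation}

(\textbf{The third term}) Summation by parts gives
\[
\sum_{t<T}\beta_t\cdot x(t)=\beta_T\cdot q(T)-\beta_0\cdot q(0)-\sum_{t<T}(\beta_{t+1}-\beta_t)\cdot q(t+1).
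\]
The boundary terms have expectation $o(T)$ as $T\to\infty$, by (\ref{eq:boundary}). For a standard normal $W$, the heat equation gives
\[
\E P\Big(S+\frac sRW\Big)-P(S)=\frac{s^2}{2R^2}\Gamma(S),\qquad\Gamma(S)=\int_0^1\E P''\Big(S+\frac sR\sqrt u\,W\Big)\,du.
\]
The states up to slot $t$ involve only $W_1,\dots,W_{t+n}$, so $W_{t+n+1}$ is independent of $(\cG_t,S_{t+n})$. As $q(t+1)$ is $\cG_t$-measurable,
\[
\E[(\beta_{t+1}-\beta_t)\cdot q(t+1)]=\E\big[(P(S_{t+n+1})-P(S_{t+n}))\cdot q(t+1)\big]=\frac{s^2}{2R^2}\E[\Gamma(S_{t+n})\cdot q(t+1)].
\]

(\textbf{Conclusion}) Average (\ref{eq:three}) over time and insert (\ref{eq:first}) and (\ref{eq:secondterm}). Since the loss is at most $\eps$,
\begin{equation}
\Big(\frac12-\iota\Big)\eps\leq\frac{s^2}{2R^2}\limsup_{T\to\infty}\frac1T\sum_{t<T}\E[\Gamma(S_{t+n})\cdot q(t+1)].\label{eq:final}
\end{equation}
Because $\|\Gamma\|\leq CR$, the right side is at most $Cs^2\qav/R\leq C\eps\,\qav/J$. Hence $\qav\geq c_1J$ once $c_1$ is small enough.

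Now let $d=1$ and $0\leq q(t)\leq B$. Over a period, $P''$ has mean zero, and by (\ref{eq:second}) the mean of $|P''|$ is at most $(A+o(1))R$. The positive part of $P''$ therefore has mean at most $(A+o(1))R/2$. The same bound holds for the positive part of $\Gamma$, which is an average of translates of $P''$. Since $S_{t+n}$ is uniform modulo $4$, (\ref{eq:final}) and (\ref{eq:params}) give
\[
\Big(\frac12-\iota\Big)\eps\leq(A+o(1))\frac{s^2B}{4R}=(1+o(1))\frac{KA^3\eps B}{M^4J}.
\]
Finally, $M^4/(KA^3)=\sigma^5/H^2$, so $B\geq(1-\iota)\sigma^5J/(2H^2)$.
\end{IEEEproof}

\section*{Appendix D -- Proofs of the Main Results}
We need the square-root law of \cite{berry} for our class of policies, and we include a short proof.
\begin{lemma}\label{lemma:sqrt}
Let $\pi_t=\hat\pi_t=\pi^\circ$ for all $t$. For small $\eps$, every policy with loss at most $\eps$ has $\qav\geq c\,\eps^{-1/2}$. $\Diamond$
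\end{lemma}
\begin{IEEEproof}
Assume $\qav<\infty$. For $(f,x)\in\mathcal A_z$, put $v=x-\xi_z$. Apply $f+\beta\cdot x\leq g_z(\beta)$ at $\beta=\alpha^\circ+c'v$, for a small constant $c'$, and expand $g_z$ around $\alpha^\circ$. This gives
\[
g_z(\alpha^\circ)-f-\alpha^\circ\cdot x\geq c\|v\|^2.
\]
By (\ref{eq:boundary}), the long-run average of $\E\|v(t)\|^2$ is thus at most $C\eps$, where $v(t)=x(t)-\xi_{z(t)}$.

Let $B=\max\{\qav,G\}$ and $F_t=e^{-q_i(t)/B}\in(0,1]$. We use $e^{-u}\geq1-u+u^2/3$ for $|u|\leq1$, and $x_i^2\geq\xi_{z,i}^2/2-v_i^2$. Since $z(t)$ is independent of $q(t)$,
\[
\E F_{t+1}-\E F_t\geq-\frac{\E\|v(t)\|}{B}+\frac{\sigma^2\,\E F_t}{6B^2}-\frac{\E\|v(t)\|^2}{3B^2}.
\]
The left side averages to zero. By Jensen's inequality, the lower limit of the average of $\E F_t$ is at least $1/e$. Hence $\sigma^2/(6e)\leq CB\sqrt\eps+C\eps$. For small $\eps$ this forces $B\geq c\,\eps^{-1/2}>G$, and so $\qav=B$.
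\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{theorem:order}]
(\textbf{Lower bound}) Lemma \ref{lemma:sqrt} gives $Q^*\geq c\,\eps^{-1/2}$. Lookahead plays no role there, because the forecasts are constant. Take $L$ and $c_1$ from Lemma \ref{lemma:hard} with $\gamma=1/2$, and put $\eta=\min\{\delta/(2L),c_1\sqrt\eps\}$. Then $J=R\eta^2/\eps^2\geq cI$, and the condition on $w$ in that lemma holds if the constant $c$ in the theorem is small. If $J<1/(c_1\sqrt\eps)$, then $I\leq C\eps^{-1/2}$ and we are done. Otherwise Lemma \ref{lemma:hard} gives an environment in $\cE_\infty(R,\delta)$ that forces $\qav\geq c_1J$.

(\textbf{Upper bound}) Fix $\nu$, and decrease $c_0$ in Lemma \ref{lemma:tram} so that $C_0c_0\leq1$. Suppose first that $\delta\leq c_0\sqrt\eps$, and let $\delta'=\max\{\delta,\eps\}$. For small $\eps_0$ we have $\delta'\leq c_0\sqrt\eps$, and $\cE_\infty(R,\delta)\subseteq\cE_2(R,\delta')$. Lemma \ref{lemma:tram} with $\delta'$ and $\eps'=\eps/2$ gives loss at most $\eps$. By (\ref{eq:ift}), $\bar p\leq CR$, so the buffer size is at most $C(I+\ell_\eps)$.

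Suppose now that $\delta>c_0\sqrt\eps$. For small $R_0$ we have $\hat\pi_{t,z}\leq4\pi^\circ_z$, and the triangle inequality gives
\begin{equation}
\chi(\pi_t\|\pi^\circ)\leq R+2\delta\leq3R.\label{eq:triangle}
\end{equation}
Lemma \ref{lemma:offset} then gives buffer size $C(R/\eps+\ell_\eps)$, and $R/\eps\leq I/c_0^2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{corollary:oneshot}]
The upper bound is Lemma \ref{lemma:offset}. By (\ref{eq:triangle}), every environment in $\cE_\infty(\delta/3,\delta/3)$ has $\pi_t\in\cN_\delta$. So the lower bound of Theorem \ref{theorem:order} applies with both parameters equal to $\delta/3$. If $\delta\geq3\sqrt\eps$, its second term is $I=\delta/(3\eps)$. Otherwise $\delta/\eps\leq3\eps^{-1/2}$, and its first term suffices.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{theorem:sharp}]
Fix $\gamma\in(0,1)$, and take $\eta=\delta/\sqrt{1+\gamma}$ and $w=0$. In the stated limit, the hypotheses of Lemma \ref{lemma:hard} eventually hold, and $2L\eta\leq\sqrt\eps$. Its environment then belongs to $\cE_2(R,\delta)$, so
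\[
B_2^*\geq\frac{1-\gamma}{1+\gamma}\cdot\frac{\sigma^5R\delta^2}{2H^2\eps^2}.
\]
For the upper bound, fix $\nu$. Eventually $\eps\leq\delta\leq c_0\sqrt\eps$, and Lemma \ref{lemma:tram} with $\eps'=\eps/(1+C_0\delta/\sqrt\eps)$ gives an $\eps$-optimal policy. By (\ref{eq:ift}) and the Cauchy--Schwarz inequality, $\bar p\leq(1+o(1))\sigma R/H$. Since $\ell_\eps=o(R\delta^2/\eps^2)$,
\[
B_2^*\leq(1+o(1))\,\frac{\bar\kappa\bar\sigma^4\sigma}{H}\cdot\frac{R\delta^2}{\eps^2}.
\]
Now let $\gamma\to0$ and $\nu\to0$. Then $\bar\sigma\to\sigma$ and $\bar\kappa\to1/(2H)$, and the two bounds agree.
\end{IEEEproof}

\end{document}
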